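\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\defeats}{\rightharpoonup}

\title{A Short Proof of Pareto Optimality and Benevolence\\ for Skeptical Argument Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who disagree about an argumentation graph can merge their labelings with the skeptical, credulous or super credulous operator. Awad, Caminada, Pigozzi, Podlaszewski and Rahwan compared these operators under eight classes of preferences. Their main result concerns the skeptical operator. It is Pareto optimal among the admissible labelings below every agent's labeling, its strategic lies are benevolent when there are at least two agents and all share a class, and it is strategy proof for two of the classes. We prove this for all classes together, using the triangle inequality on the three labels. The issue-based classes are extended to the labelings on which their original definition is ambiguous. We also give a short proof that, for set based preferences, the credulous operator is Pareto optimal among the admissible labelings compatible with every agent's. The corresponding claim for the super credulous operator and complete labelings is false, and we give a counterexample with two agents and ten arguments.
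\end{abstract}

\section{Introduction}

In Dung's abstract argumentation \cite{dung}, a debate is a directed graph of arguments and defeats. A position in the debate accepts some arguments, rejects others and leaves the rest open \cite{caminada}. One graph may support several defensible positions, so a group needs a rule for reaching a common one. Caminada and Pigozzi \cite{cp} introduced three such rules: the skeptical, credulous and super credulous operators. The first keeps as much of the unanimous opinion as can justify itself.

\begin{example}[Two Alibis]
Two alibis $C$ and $C'$ defeat each other, and each defeats the accusation $E$. One juror believes $C$ and another believes $C'$. Both reject $E$, but they have no common reason, so the skeptical outcome decides nothing. If the first juror pretends to believe $C'$, the group adopts the second juror's position. The liar now agrees with the outcome on one argument instead of none. Her colleague agrees with it on all three.
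\end{example}

Awad et al.\ \cite{awad}, extending Caminada, Pigozzi and Podlaszewski \cite{cpp}, examined two questions under eight classes of preferences:
\begin{enumerate}
\item Can an outcome be improved for some agent at no cost to the others?
\item Can an agent profit from lying, and if so, what happens to the others?
\end{enumerate}
Their main result is that the skeptical operator does well on both counts. It is Pareto optimal among the admissible labelings below every agent's labeling. In a group of at least two agents sharing a class, its profitable lies help the others. For two classes it admits no profitable lie. In \cite{awad} this result is spread over Theorems 5, 6, 9, 11 and 14--17, Propositions 1, 6, 9 and 10, and Corollaries 1 and 4.\footnote{All numbering refers to the extended arXiv version of \cite{awad}.} The proofs treat the classes separately, with seven lemmas and several theorems that transfer conclusions between classes.

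This paper makes two contributions. First, it gives a short proof of that result (Theorems \ref{thm:so} and \ref{thm:lie}). If an outcome lies below an agent's labeling, each decision in it brings it one unit closer to her. By the triangle inequality, no decision can do more than that for anybody. The skeptical outcome always lies below the labeling of each honest agent. So on every single argument, an honest agent gains at least as much from a lie as the liar does. Set based preferences read this inequality argument by argument, and distance based preferences sum it.

Second, it settles the other entries of the two tables in which \cite{awad} compares the operators (Tables 3 and 4 there), using one short proof and two graphs. One claim has to be corrected. Contrary to Theorem 8, Proposition 4 and Corollary 3 of \cite{awad}, the super credulous operator is not Pareto optimal among compatible complete labelings for set based preferences.

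All proofs and counterexamples are in the Appendix. They use no result of \cite{awad}.

\section{Preliminaries}

\subsection{Abstract Argumentation Framework}

An \emph{argumentation framework} consists of a finite set $\calA$ of arguments and a defeat relation $\defeats$ on $\calA$. We write the labels $\mathtt{in}$, $\mathtt{out}$, $\mathtt{undec}$ as $1$, $-1$, $0$. A \emph{labeling} is a map $X:\calA\to\{1,-1,0\}$. Its pointwise absolute value $|X|$ is the indicator function of the arguments that $X$ \emph{decides}.

\begin{definition}[Admissible and complete labelings \cite{caminada}]
A labeling $X$ is \emph{admissible} if, for every argument $a$,
\[
X(a)=1\Rightarrow X(b)=-1\text{ for all }b\defeats a,
\qquad
X(a)=-1\Rightarrow X(b)=1\text{ for some }b\defeats a.
\]
It is \emph{complete} if the converses hold as well. Equivalently, $X(a)=-\max_{b\defeats a}X(b)$ for all $a$, where $\max\emptyset=-1$.
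\end{definition}

We say that $X$ is \emph{below} $Y$, written $X\sqsubseteq Y$, if $X(a)\in\{0,Y(a)\}$ for all $a$. We call $X$ and $Y$ \emph{compatible} if $X(a)Y(a)\ge 0$ for all $a$.

\subsection{Aggregation Operators}

Agents $1,\dots,n$ have a profile $P=(\calL_1,\dots,\calL_n)$ of labelings. The labeling $\sqcap P$ gives an argument a nonzero label if every agent gives it that label. The labeling $\sqcup P$ gives it a nonzero label if some agent gives it that label and none gives the opposite one. All other arguments receive $0$.

Below any labeling $X$ there is a greatest admissible labeling $X{\downarrow}$. To obtain it, collect the nonzero labels of all admissible labelings below $X$. These labels do not conflict, and each keeps its justification. For admissible $X$, the least complete labeling above $X$ is written $X{\uparrow}$ \cite{cp}. We need it only in examples, where we find it directly.

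\begin{definition}[The three operators \cite{cp}]
The \emph{skeptical}, \emph{credulous} and \emph{super credulous} outcomes are
\[
so(P)=(\sqcap P){\downarrow},\qquad co(P)=(\sqcup P){\downarrow},\qquad sco(P)=co(P){\uparrow}.
\]
\end{definition}

A labeling is below $\sqcap P$ exactly when it is below every $\calL_i$. So $so(P)$ is the greatest admissible labeling below every $\calL_i$.

\subsection{Distance Measures}\label{sec:dist}

The \emph{Hamming set} is $H(X,\calL)=\{a:X(a)\ne\calL(a)\}$. It splits into two \emph{IUO Hamming sets} (for ``in--undec--out''). On $H^{io}(X,\calL)$ both labels are nonzero, and on $H^{du}(X,\calL)$ one of them is zero. For $\alpha\in\{1,2\}$ and positive weights $w$, put
\[
\delta(x,y)=\min\{\alpha,|x-y|\},\qquad
d(X,\calL)=\sum_{a\in\calA}w(a)\,\delta\bigl(X(a),\calL(a)\bigr).
\]
With $w=1$, this is the \emph{Hamming distance} for $\alpha=1$ and the \emph{IUO Hamming distance} for $\alpha=2$.

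Arguments $a$ and $b$ belong to the same \emph{issue} \cite{booth} if $X(a)=X(b)$ for all complete $X$, or $X(a)=-X(b)$ for all complete $X$. Each of the four measures above has an \emph{Issue-wise} version, which collects or counts issues in place of arguments.

The Issue-wise definitions in \cite{awad} presuppose that the Hamming sets involved are unions of issues. This holds for complete labelings but can fail for admissible ones. When it holds, comparing sets of issues amounts to comparing Hamming sets, and counting issues amounts to taking $w(a)=1/m$, where $m$ is the size of the issue of $a$. We adopt these two descriptions for all labelings. This agrees with \cite{awad} wherever the definitions there are unambiguous. Remark \ref{rem:some} in the Appendix treats another possible convention.

\subsection{Preferences}

An agent $i$ with \emph{distance based} preferences has $X\succeq_iY$ iff $d(X,\calL_i)\le d(Y,\calL_i)$. With \emph{uniform set based} preferences the condition is $H(X,\calL_i)\subseteq H(Y,\calL_i)$. With \emph{IUO set based} preferences, the inclusion is required of $H^{io}$ and $H^{du}$ separately. Counting the Hamming and Issue-wise versions, there are four distance based classes and two of each set based kind. These are the eight classes of \cite{awad}. The strict part of $\succeq_i$ is $\succ_i$.

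\begin{definition}[Gain]
When the outcome moves from $Y$ to $X$, the \emph{gain} of agent $i$ on argument $a$ is
\[
g_i(a)=\delta\bigl(Y(a),\calL_i(a)\bigr)-\delta\bigl(X(a),\calL_i(a)\bigr).
\]
For set based preferences we take $\alpha=1$.
\end{definition}

The definitions of the classes now read as follows.
\begin{itemize}
\item[(D)] \emph{Distances.} $X\succeq_iY$ iff $\sum_a w(a)g_i(a)\ge0$, and $X\succ_iY$ iff the sum is positive.
\item[(U)] \emph{Uniform sets.} $X\succeq_iY$ iff $g_i\ge0$ everywhere, and $X\succ_iY$ iff in addition $g_i>0$ somewhere.
\item[(I)] \emph{IUO sets.} Rule (U) applies whenever $X$ and $Y$ are both compatible with $\calL_i$, because both sets $H^{io}$ are then empty.
\end{itemize}

\section{Pareto Optimality}

\begin{definition}[Pareto optimality]
A labeling $Y$ is \emph{Pareto optimal} in a set if no $X$ in that set has $X\succeq_iY$ for all $i$ and $X\succ_iY$ for some $i$.
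\end{definition}

We use the same comparison sets as \cite{awad}. Both theorems below hold for every profile, and agents may have different classes.

\begin{theorem}\label{thm:so}
Let each agent have any of the eight classes. If $X$ is admissible and below every $\calL_i$, then $so(P)\succeq_iX$ for every $i$. In particular, $so(P)$ is Pareto optimal in the set of such labelings.
\end{theorem}

\begin{theorem}\label{thm:co}
Let each agent have any of the four set based classes. Then $co(P)$ is Pareto optimal in the set of admissible labelings compatible with every $\calL_i$.
\end{theorem}

The remaining cases fail, already for two agents with complete labelings.

\begin{observation}\label{obs:co}
For each distance based class, $co(P)$ need not be Pareto optimal in the set of admissible labelings compatible with every $\calL_i$.
\end{observation}

\begin{observation}\label{obs:sco}
For each of the eight classes, $sco(P)$ need not be Pareto optimal in the set of complete labelings compatible with every $\calL_i$.
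\end{observation}

Table \ref{tab:pa} collects these results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & \textbf{Skeptical} & \textbf{Credulous} & \textbf{Super credulous}\\ \hline
Sets & Yes (Thm.\ \ref{thm:so}) & Yes (Thm.\ \ref{thm:co}) & No$^*$ (Obs.\ \ref{obs:sco})\\ \hline
Distances & Yes (Thm.\ \ref{thm:so}) & No (Obs.\ \ref{obs:co}) & No (Obs.\ \ref{obs:sco})\\ \hline
\end{tabular}
\caption{Pareto optimality of each operator in its comparison set. The starred entry corrects \cite{awad}.}\label{tab:pa}
\end{table}

\section{Strategy Proofness}

\begin{definition}[Lies \cite{cpp,awad}]
Suppose that agent $k$ alone changes her report, and the outcome moves from the truthful outcome $Y$ to $X$. The report is a \emph{strategic lie} if $X\succ_kY$. Such a lie is \emph{malicious} if $Y\succ_jX$ for some $j\neq k$. It is \emph{benevolent} if $X\succeq_jY$ for all $j$ and $X\succ_jY$ for some $j\ne k$. An operator without strategic lies is \emph{strategy proof}.
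\end{definition}

In the next theorem, the true labelings and the false report are arbitrary.

\begin{theorem}\label{thm:lie}
Consider the skeptical operator, and let each agent have any of the eight classes.
\begin{itemize}
\item[(a)] An agent with IUO set based preferences has no strategic lie. So the operator is strategy proof if all agents have such preferences.
\item[(b)] A strategic lie makes every other agent of the liar's class strictly better off. So if $n\ge2$ and all agents share a class, every strategic lie is benevolent.
\end{itemize}
\end{theorem}

Again the remaining cases fail for two agents, even if all true and reported labelings are complete.

\begin{observation}\label{obs:solie}
The skeptical operator is not strategy proof for any of the uniform set based or distance based classes.
\end{observation}

\begin{observation}\label{obs:colie}
For each of the eight classes, the credulous and super credulous operators admit malicious lies.
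\end{observation}

Table \ref{tab:sp} collects these results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Skeptical} & \textbf{(Super) credulous}\\ \hline
IUO sets & Yes (Thm.\ \ref{thm:lie}a) & No, malicious (Obs.\ \ref{obs:colie})\\ \hline
Other six classes & No (Obs.\ \ref{obs:solie}), benevolent (Thm.\ \ref{thm:lie}b) & No, malicious (Obs.\ \ref{obs:colie})\\ \hline
\end{tabular}
\caption{Strategy proofness for groups of at least two agents who all share a class.}\label{tab:sp}
\end{table}

\section{Discussion and Future Work}

The eight classes need only one proof because they differ in two respects that hardly matter for the skeptical operator. The cost of an $\mathtt{in}/\mathtt{out}$ conflict is irrelevant to honest agents, who never suffer one. The way in which arguments are combined is irrelevant because the inequality holds on each argument.

The closest earlier proofs are those of \cite{cpp}, for Hamming preferences, and of \cite{awad}. We know of no later simplification. The conclusions of Theorems \ref{thm:so}--\ref{thm:lie} and of all observations, except the set based case of Observation \ref{obs:sco}, come from those papers. So does the use of the maximality of the skeptical outcome, which was established in \cite{cp}. The proof of Theorem 15 in \cite{awad} already finds, through a partition of the arguments into four groups, that an honest agent's total Hamming gain is at least the liar's. What we add is the form of this comparison on a single argument, where it is a triangle inequality and serves sets and distances alike. Our proofs of Theorems \ref{thm:co} and \ref{thm:lie}(a) shorten those of Theorems 7 and 17 in \cite{awad}, and our two manipulation examples follow the pattern of the examples there.

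Issues, and the idea of weighting arguments so that each issue counts once, are due to Booth et al.\ \cite{booth}. The equality case of our inequality says that a labeling below $\calL_i$ lies between $\calL_i$ and the undecided labeling. Betweenness is a standard tool in the study of strategy proofness; see Nehring and Puppe \cite{np} and, for semilattices, Savaglio and Vannucci \cite{sv}. We use none of their theorems.

In the counterexample for Observation \ref{obs:sco}, the completion step supplies a defence for a unanimously accepted argument, yet leaves that argument undecided. It would be useful to characterize the graphs on which the super credulous operator is Pareto optimal.

\clearpage
\appendix
\section*{Appendix}

\section{General Lemma}

\begin{lemma}\label{lem:gain}
Let the outcome move from $Y$ to $X$, where $Y\sqsubseteq\calL_i$. Then
\[
g_i\le|X|-|Y|
\]
on every argument, with equality if $X\sqsubseteq\calL_i$.
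\end{lemma}

\begin{proof}
The function $\delta$ is a metric on the labels, and $\delta(x,0)=|x|$. Hence $\delta(x,\ell)\ge|\ell|-|x|$, with equality if $x\in\{0,\ell\}$. Take $\ell=\calL_i(a)$, and subtract the inequality for $x=X(a)$ from the equality for $x=Y(a)$.
\end{proof}

\section{Pareto Optimality}

\begin{proof}[Proof of Theorem \ref{thm:so}]
Put $S=so(P)$. Then $X\sqsubseteq S\sqsubseteq\calL_i$, so by Lemma \ref{lem:gain} the move from $X$ to $S$ has $g_i=|S|-|X|\ge0$. Both labelings are compatible with $\calL_i$, so $S\succeq_iX$ by (D), (U) or (I).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:co}]
Put $Y=co(P)$. It is admissible and below $\sqcup P$, so it lies in the comparison set. Let $X$ in that set satisfy $X\succeq_iY$ for all $i$. In every set based class this implies $H(X,\calL_i)\subseteq H(Y,\calL_i)$. We show that $X=Y$.

Consider any $a$ with $X(a)\ne Y(a)$. By the inclusions, no agent gives $a$ the label $Y(a)$. Every nonzero label of $Y$ comes from an agent, so $Y(a)=0\ne X(a)$ and every agent decides $a$. By compatibility they all give it the label $X(a)$, and hence so does $\sqcup P$. On all other arguments $X$ agrees with $Y$. Thus $X\sqsubseteq\sqcup P$, and since $X$ is admissible, $X\sqsubseteq Y$. This rules out $Y(a)=0\ne X(a)$, so there is no such $a$.
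\end{proof}

The following example serves for Observations \ref{obs:co}--\ref{obs:solie}.

\begin{example}\label{ex:ten}
Take four mutually defeating pairs $\{A,A'\}$, $\{B,B'\}$, $\{C,C'\}$, $\{F,F'\}$, two more arguments $D$ and $E$, and the further defeats
\[
A'\defeats D,\quad B'\defeats D,\quad C\defeats E,\quad C'\defeats E,\quad D\defeats E,\quad E\defeats F.
\]
Write the name of an argument for its label. A labeling is complete exactly when each primed label is the negative of its partner's and
\[
D=\min(A,B),\qquad E=-\max(D,|C|),\qquad F\le -E.
\]
In the following table, every primed label is the negative of its partner's, and $P=(\calL_1,\calL_2)$.
\[
\begin{array}{l|rrrrrr}
 & A & B & C & D & E & F\\ \hline
\calL_1 & 1 & 0 & 1 & 0 & -1 & 1\\
\calL_2 & 0 & 1 & -1 & 0 & -1 & 1\\ \hline
\sqcap P & 0 & 0 & 0 & 0 & -1 & 1\\
\sqcup P & 1 & 1 & 0 & 0 & -1 & 1\\
so(P) & 0 & 0 & 0 & 0 & 0 & 0\\
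co(P) & 1 & 1 & 0 & 0 & 0 & 0\\
sco(P) & 1 & 1 & 0 & 1 & -1 & 0\\ \hline
Z & 1 & 1 & 0 & 1 & -1 & 1\\
\calL_1' & 0 & 0 & -1 & 0 & -1 & 1
\end{array}
\]
The rows $\calL_1$, $\calL_2$, $sco(P)$, $Z$ and $\calL_1'$ meet the conditions for completeness. The labeling $Z$ is compatible with $\calL_1$ and $\calL_2$, and therefore so is every labeling below it.

We check the three outcomes. Neither $\sqcap P$ nor $\sqcup P$ accepts a defeater of $E$. An admissible labeling below either of them must therefore leave $E$ undecided, hence also $F$, and hence also $F'$. What remains is admissible, which gives $so(P)$ and $co(P)$. Every complete labeling above $co(P)$ has $D=1$ and $E=-1$. Adding these two labels already gives a complete labeling, so this is $sco(P)$.

The issues are the four pairs, $\{D\}$ and $\{E\}$. Indeed, each pair lies within an issue. No two of $A,\dots,F$ share an issue, since no two have the same pattern of zeros in the complete rows $\calL_1$, $\calL_2$, $sco(P)$, $Z$.
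\end{example}

\begin{proof}[Proof of Observation \ref{obs:co}]
In Example \ref{ex:ten}, move from $co(P)$ to $Z$. Each agent gains $-1$ on $D$, gains $1$ on each of $E,F,F'$, and gains $0$ elsewhere. The sum in (D) is $2$ for Hamming weights and $1$ for Issue-wise weights, so both agents strictly prefer $Z$.
\end{proof}

\begin{proof}[Proof of Observation \ref{obs:sco}]
In Example \ref{ex:ten}, move from $sco(P)$ to $Z$. Each agent gains $1$ on $F$ and $F'$, and $0$ elsewhere. Both labelings are compatible with both agents' labelings. By (D), (U) and (I), both agents strictly prefer $Z$ in every class.
\end{proof}

The example also locates the error in the proof of Theorem 8 in \cite{awad}. That proof infers from the Pareto optimality of $co(P)$ that a labeling dominating $sco(P)$ cannot agree with an agent on an argument where $co(P)$ disagrees with her. But Pareto optimality allows such an improvement if there is a loss elsewhere. Here $Z$ improves on $co(P)$ at $F$, and the loss is at $D$.

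\section{Strategy Proofness}

\begin{proof}[Proof of Theorem \ref{thm:lie}]
Let the report of agent $k$ move the outcome from $S=so(P)$ to $S'$. Then $S\sqsubseteq\calL_i$ for all $i$, while $S'$ is admissible and $S'\sqsubseteq\calL_j$ for all $j\ne k$.

(a) Since $S\sqsubseteq\calL_k$, the set $H^{io}(S,\calL_k)$ is empty and $H^{du}(S,\calL_k)$ contains only arguments decided by $\calL_k$. If $S'\succeq_kS$, the same is true with $S'$ in place of $S$, which says that $S'\sqsubseteq\calL_k$. Theorem \ref{thm:so} then gives $S\succeq_kS'$, so the report is not a strategic lie.

(b) For every $j\ne k$, Lemma \ref{lem:gain} gives
\[
g_k\;\le\;|S'|-|S|\;=\;g_j
\]
on every argument. By (a), the class of a strategic liar follows (D) or (U). In both rules, the condition for strict preference is preserved when gains increase. So $S'\succ_kS$ implies $S'\succ_jS$ for every $j$ of that class.
\end{proof}

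\begin{proof}[Proof of Observation \ref{obs:solie}]
In Example \ref{ex:ten}, let agent $1$ report $\calL_1'$. This labeling is admissible and below $\calL_2$, so it becomes the skeptical outcome. She gains $1-\alpha$ on each of $C,C'$, gains $1$ on each of $E,F,F'$, and gains $0$ elsewhere. For $\alpha=1$, rule (U) gives strict preference. The sum in (D) is $5-2\alpha$ for Hamming weights and $3-\alpha$ for Issue-wise weights. Both are positive for $\alpha\in\{1,2\}$.
\end{proof}

\begin{proof}[Proof of Observation \ref{obs:colie}]
Take two mutually defeating arguments, with $\calL_1=(0,0)$ and $\calL_2=(1,-1)$. Both operators return $\calL_2$. If agent $1$ reports $(-1,1)$, both return $\calL_1$. In every class an agent strictly prefers her own labeling to any other, so this lie is strategic and malicious.
\end{proof}

\begin{remark}\label{rem:some}
One could instead resolve the ambiguity in Section \ref{sec:dist} by counting a whole issue as a disagreement, of a given kind, as soon as one of its arguments is one. If the true labelings are complete, Theorems \ref{thm:so} and \ref{thm:lie} hold under this convention too.

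To see this, put $|X|(I)=\min_{a\in I}|X(a)|$ for an issue $I$, and note that $\calL_i$ decides all or none of $I$. If $|\calL_i|(I)-|X|(I)=1$, then $X$ and $\calL_i$ disagree on $I$. If $X\sqsubseteq\calL_i$, the difference is $0$ or $1$, they disagree on $I$ only when it is $1$, and the cost is then exactly $1$. So the cost of $I$ is at least $|\calL_i|(I)-|X|(I)$, with equality if $X\sqsubseteq\calL_i$. This gives Lemma \ref{lem:gain} with issues in place of arguments. The proofs of the two theorems then apply with the same substitution.
\end{remark}

\end{document}
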